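# The First Path of Deep Linear Networks: Every Small Initialization, Symmetry Breaking, and a Second Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Linear Network (DLN) of depth $L$ and width $w$, initialized with variance $\sigma^2=w^{-\gamma}$, starts near a saddle as soon as $\gamma>1$. Jacot et al. (2021) identified the path along which gradient flow leaves this saddle, under three restrictions: $\gamma=\infty$ (fixed width and $\sigma\to0$), a simple top singular value of the gradient at the origin, and a guaranteed probability of only $1/2$ when $L>3$. We remove all three. If the top singular value is simple, their rank-one path is followed with probability tending to one whenever $w\sigma^2\to0$, and this condition is sharp. If it has multiplicity $m\ge2$ and $L\ge3$, a second phase transition occurs at $\gamma_c=1+\frac1{L-2}$. Below $\gamma_c$ the first path is deterministic and has rank $m$. Above $\gamma_c$ it is random and has rank one. At $\gamma_c$ its $m$ components are delayed by the eigenvalues of a GOE matrix. In a matrix completion problem, this transition decides whether the learned matrix has full rank or rank one.

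## 1 Introduction

Which solution a neural network learns depends on the scale of its initial weights, and DLNs are among the few deep models in which this dependence can be studied rigorously. From a small initialization, their loss decreases through a sequence of plateaus and the learned matrix tends to have low rank (Saxe et al., 2014; Arora et al., 2019; Li et al., 2021).

Jacot et al. (2021) located the boundary of this regime. With variance $w^{-\gamma}$, a wide DLN starts near a global minimum if $\gamma<1$ and near a saddle if $\gamma>1$. Their main result on the dynamics (their Theorem 2) describes the exit from this saddle when the width is fixed and $\sigma\to0$. They conjectured that every $\gamma>1$ behaves in the same way (their Section 6).

For finite $\gamma$, the width and the length of the first plateau diverge together. Finite-width fluctuations become smaller, but they are amplified for longer. This paper determines the outcome.

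### 1.1 Contributions

Theorem 1 gives the first path for every depth, for fixed or diverging width, and with no condition on the spectrum of the gradient at the origin.

- When the top singular value is simple, the rank-one path of Jacot et al. is followed **for every $\gamma>1$ and every depth**, with probability tending to one. At fixed width it is followed almost surely.
- In wide networks with $L\ge3$, the first plateau lasts $(T_L+o(1))\,s_1^{-1}w^{(\gamma-1)(L-2)/2}$. Here $s_1$ is the top singular value and $T_L$ depends only on $L$.
- When the top singular value is repeated, we find the law of the first path below, at and above $\gamma_c$.

Corollary 2 then shows that the conjectured low-rank bias can fail throughout $1<\gamma<\gamma_c$.

### 1.2 Related Works

The closest result is Theorem 2 of Jacot et al. (2021). We keep their strategy of comparing the flow with that of the leading homogeneous term of the loss, and our Lemma 3 is a quantitative variant of their correspondence between fast escape paths. Li et al. (2021) obtain a rank-one first path under a spectral gap, with balanced initialization in the deep case. Kumar and Haupt (2025) construct limiting paths for homogeneous networks whose initial direction is attracted by a suitable KKT point. All of these works fix the architecture.

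Gusev et al. (2026) send $\sigma\to0$ before the width diverges. They allow a repeated top singular value for $L=2$, and for $L\ge3$ their escape result relies on the theorem of Jacot et al. Martin et al. (2026) solve two-layer networks in high dimension under isotropic imbalance. Our shallow case is elementary and is included for completeness. Yarotsky et al. (2026) show that random activation times break ties in diagonal tensor factorization. Cohen et al. (2023) observed numerically that depth favors rank one in diagonal matrix completion.

At $\gamma=1$, the infinite-width limit of DLNs is described by Chizat et al. (2024), and Appendix B.2 is a version of their construction. Bordelon and Pehlevan (2023) study its finite-width fluctuations by dynamical mean field theory. Our problem requires following such fluctuations up to a blow-up time. For this we use self-similar variables (Giga and Kohn, 1985) and slices transverse to a group orbit (Krupa, 1990).

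## 2 Deep Linear Networks

### 2.1 Setup

A DLN has parameters $\theta=(W_1,\dots,W_L)$ and represents $A_\theta=W_L\cdots W_1\in\mathbb R^{n_L\times n_0}$. The hidden layers have width $w$, while $L\ge2$, $n_0$ and $n_L$ are fixed. We write $p=L-2$.

Training is gradient flow on $\mathcal L(\theta)=C(A_\theta)$. The cost $C$ is $C^2$ and bounded below, and $G=-\nabla C(0)\neq0$. Convexity is not needed, and the lower bound only ensures that paths exist for all positive times. After orthogonal changes of basis and a rescaling of time, $G$ is diagonal with entries
$$1=s_1=\dots=s_m>s_{m+1}\ge\dots\ge0 .$$
We set $\mu=1-s_{m+1}$, with $s_{m+1}=0$ if there is no such entry. We view $\mathbb R^m$ as the first $m$ coordinates of both the input and the output.

The initial parameters are i.i.d. $\mathcal N(0,\sigma^2)$. Equivalently,
$$\theta(0)=\epsilon Z,\qquad \epsilon=\sigma\sqrt w,$$
where $Z$ has i.i.d. $\mathcal N(0,1/w)$ entries. Thus $\gamma>1$ corresponds to $\epsilon\to0$.

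We measure parameters by $\|\theta\|=\max_\ell\|W_\ell\|_{op}$. The Euclidean norm, written $|\theta|$, does not vanish at initialization when $L\geq3$ and $\gamma\le2$. The arrow $\Rightarrow$ denotes convergence in law.

### 2.2 Symmetries and Invariance

**Rotations and inclusions.** A rotation $R$ changes the orthonormal basis of each hidden layer. The inclusion $I^{(r\to w)}$ pads a width-$r$ network with zeros. Both send gradient flow paths to gradient flow paths.

**Conservation laws.** For any cost, the matrices
$$W_{\ell+1}^TW_{\ell+1}-W_\ell W_\ell^T \tag{1}$$
are constant along the flow (Arora et al., 2018; Du et al., 2018). A network is *balanced* if they vanish.

## 3 Leaving the First Saddle: $\gamma>1$

### 3.1 Escape Paths

Let $r\le m$, let $V\in\mathbb R^{m\times r}$ have orthonormal columns, and let $\Delta$ be a symmetric $r\times r$ matrix. For very negative $t$, set
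$$B_\Delta(t)=\big(p(\Delta-tI)\big)^{-1/p},\qquad a(t)=(-pt)^{-1/p}$$
if $L\ge3$. If $L=2$, set $B_\Delta(t)=e^{tI-\Delta}$ and $a(t)=e^t$. In both cases $\dot B_\Delta=B_\Delta^{L-1}$ and $\dot a=a^{L-1}$.

By Lemma 3, exactly one width-$r$ gradient flow path satisfies
$$\underline\theta_{V,\Delta}(t)=(B_\Delta V^T,B_\Delta,\dots,B_\Delta,VB_\Delta)+o(a^{L-1})\qquad(t\to-\infty).$$
It has $r$ components, and the eigenvalues of the *delay matrix* $\Delta$ are their time lags. For $m=1$, the path $\underline\theta_{1,0}$ is that of Jacot et al.

We say that the flow **follows** $\underline\theta_{V,\Delta}$ if there are a random escape time $t_*$ and a random rotation $R$ such that, for every $T$,
$$\sup_{0\le t\le t_*+T}\big\|\theta(t)-RI^{(r\to w)}\underline\theta_{V,\Delta}(t-t_*)\big\|\longrightarrow0\quad\text{in probability.}\tag{2}$$
The pair $(V,\Delta)$ may be random and may depend on $(w,\sigma)$.

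### 3.2 First Path

The regime is set by the parameter
$$\lambda=w^{-1/2}\epsilon^{-p},$$
which equals $w^{((\gamma-1)(L-2)-1)/2}$ when $\sigma^2=w^{-\gamma}$. Let $\Xi$ be the traceless part of an $m\times m$ GOE matrix, normalized to have variance $1$ off the diagonal.

**Theorem 1.** *For each $L\ge3$ there are constants $T_L,\kappa_L\in(0,\infty)$, depending only on $L$, such that the following holds as $\epsilon\to0$.*

1. ***Deep networks, $w\to\infty$.*** *In each case below, the flow follows the stated path and $\epsilon^{p}t_*\to T_L$ in probability.*
   - *(a) If $m=1$ or $\lambda\to0$: the deterministic path $\underline\theta_{I_m,0}$.*
   - *(b) If $m\ge2$ and $\lambda\to\lambda_0\in(0,\infty)$: a path $\underline\theta_{I_m,\Delta}$ with $\Delta\Rightarrow\lambda_0\kappa_L\Xi$.*
   - *(c) If $m\ge2$ and $\lambda\to\infty$: a width-one path $\underline\theta_{v,0}$, where $v$ converges in law to a uniform unit vector of $\mathbb R^m$.*
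2. ***Deep networks, $w$ fixed.*** *The flow follows $\underline\theta_{v,0}$, where $v$ is a uniform unit vector of $\mathbb R^m$.*
3. ***Shallow networks ($L=2$).*** *Take $t_*=\log(\sqrt2/\epsilon)$. If $w\to\infty$, the flow follows $\underline\theta_{I_m,0}$. If $w$ is fixed, it follows $\underline\theta_{V,\Delta}$, where $r=\min(m,w)$ and $wVe^{-2\Delta}V^T$ is a standard Wishart matrix with $w$ degrees of freedom.*

*At fixed width, (2) holds almost surely, with $R,V,\Delta$ independent of $\epsilon$.*

When $m=1$, all these paths agree up to a time shift and a rotation. Every sequence of widths has a constant or a diverging subsequence. Hence the rank-one path is followed along *any* sequence with $w\sigma^2\to0$.

This condition is sharp. If $w\to\infty$ and $\epsilon$ stays bounded below, the first matrix in (1) has norm at least $\epsilon^2/2$ with probability tending to one. The flow then cannot approach any escape path of the origin, since these are balanced.

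### 3.3 Sketch of Proof

Let $L\ge3$ and $w\to\infty$. On the time scale $\epsilon^{-p}$, the network $\theta/\epsilon$ follows the ascent flow of $\langle G,A_\theta\rangle$. At infinite width this flow splits into one scalar network per singular value, and the top $m$ blow up together at time $T_L$.

Near the self-similar blow-up profile, we construct a smooth matrix-valued function $\Psi$ that is almost conserved and gives the delay matrix of the path eventually followed. It is built in a single Banach space containing all widths, so the estimates do not depend on $w$.

Symmetry and Gaussian concentration give $\Psi=O(w^{-1/2})$. We prove a central limit theorem for $\Psi$, and a log-convexity argument shows that its variance is positive. In the original time the delays therefore have size exactly $\lambda$. When $\lambda\to\infty$, the earliest component dominates while the network is still small.

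## 4 Characterization of the Regimes of Training

For $L\ge3$ and $m\ge2$, the regime $\gamma>1$ splits into three parts.

| Initialization | First path | Lags between components |
|---|---|---|
| $1<\gamma<\gamma_c$ | rank $m$, deterministic | vanishing |
| $\gamma=\gamma_c$ | rank $m$, random | eigenvalues of $\kappa_L\Xi$ |
| $\gamma>\gamma_c$ | rank one, uniform direction | diverging |

The difference can persist until the end of training.

**Corollary 2.** *Let $L\ge3$, $n_0=n_L=n\ge2$ and $C(A)=\frac12\sum_i(A_{ii}-1)^2$. Let $\sigma^2=w^{-\gamma}$ and $w\to\infty$. In both cases below, $A_\infty=\lim_{t\to\infty}A_{\theta(t)}$ exists with probability tending to one.*

1. *If $1<\gamma<\gamma_c$, then $A_\infty\to I_n$ in probability.*
2. *If $\gamma>\gamma_c$, then $A_\infty\Rightarrow\varsigma\varsigma^T$, with $\varsigma$ uniform on $\{\pm1\}^n$.*

In the first case the network starts at a saddle and stays there for a diverging time, yet it learns a completion of maximal rank.

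## 5 Conclusion

We have determined how gradient flow leaves the first saddle of a DLN for every $\gamma>1$. The fixed-width picture holds in this whole range when the top singular value is simple. When it is repeated and $L\geq3$, that picture holds exactly for $\gamma>1+\frac1{L-2}$. Our results do not cover the later saddles (Conjecture 3 of Jacot et al.), or input and output dimensions that grow with the width.

---

# Appendix

Appendix A contains the deterministic analysis of escape paths. Appendix B studies the homogeneous flow from a Gaussian initialization. Appendix C proves Theorem 1 and Corollary 2.

## A Escape Paths

### A.1 Notation

The constants $K,c>0$ may change from line to line. They depend only on $L$, $C$ and their subscripts. Let $\mathcal B$ be the Banach space of networks whose hidden spaces are all $\ell^2$, with norm $\|\cdot\|$. Width-$w$ networks form a subspace $\mathcal B_w$, so estimates in $\mathcal B$ are uniform in $w$.

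Let $H(\theta)=\langle G,A_\theta\rangle$ and $F=\nabla H$, that is,
$$F_\ell(\theta)=(W_L\cdots W_{\ell+1})^TG\,(W_{\ell-1}\cdots W_1)^T .$$
Let $\varphi_t$ be the flow of $F$, and write $-\nabla\mathcal L=F+\mathcal E$. If $\theta$ is a gradient flow path and $\nu\in(0,1]$, then $\nu^{-1}\theta(\nu^{-p}t)$ solves
$$\dot\theta=F(\theta)+\mathcal E_\nu(\theta),\qquad \mathcal E_\nu(\theta)=\nu^{1-L}\mathcal E(\nu\theta).\tag{3}$$
Since $\|G\|_{op}=1$ and $C$ is $C^2$,
$$\|DF(\theta)\|\le(L-1)\|\theta\|^p,\qquad \|\mathcal E_\nu(\theta)\|+\|\theta\|\,\|D\mathcal E_\nu(\theta)\|\le K\nu^L\|\theta\|^{2L-1},\tag{4}$$
where the second bound holds for $\nu\|\theta\|\le1$.

Let $\mathcal G$ be the group of tuples $g=(O_0,\dots,O_L)$ of orthogonal operators in which $O_0$ and $O_L$ have the form $O\oplus I$, for a common $O\in O(m)$. It acts by $W_\ell\mapsto O_\ell W_\ell O_{\ell-1}^T$. This action is isometric and commutes with $F$. Rotations are the elements with $O=I$. The width-$w$ subgroup $\mathcal G_w$ preserves the law of $Z$.

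For a symmetric $r\times r$ matrix $B$ with $r\le m$, let $\rho(B)$ be the network whose layers all equal $B\oplus0$. Then $F(g\rho(B))=g\rho(B^{L-1})$. Put $\rho_r=\rho(I_r)$ and $\mathcal M_r=\mathcal G\rho_r$.

Finally, $[A]^\circ$ denotes the traceless symmetric part of the top-left $m\times m$ block of $A$. A map $\Phi$ is *equivariant* if $\Phi(g\theta)=O\Phi(\theta)O^T$.

### A.2 Existence and Stability

**Lemma 3.** *Let $g\in\mathcal G$, $\|\Delta\|\le N$ and $\theta^0=g\rho(B_\Delta)$. Equation (3) has a unique solution with $\theta^\nu_{g,\Delta}=\theta^0+o(a^{L-1})$ as $t\to-\infty$. It satisfies*
$$\|\theta^\nu_{g,\Delta}-\theta^0\|\le K_N\nu^La^{L+1}\qquad(t\le-K_N).$$
*If a solution $\theta$ satisfies $\|\theta(t_1)-\theta^0(t_1)\|\le\eta\,a(t_1)^{L-1}$ with $\eta\le1/8$, then*
$$\|\theta(t)-\theta^\nu_{g,\Delta}(t)\|\le K_N\big(\eta+a(t_1)^2\big)a(t)^{L-1}\qquad(t_1\le t\le-K_N).$$

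*Proof.* Consider the ball of radius $a^{L-1}$ around $\theta^0(t)$, for $t\le-K_N$. In it, $\|\theta\|\le a(1+K_Na^p)$. By (4), the vector field has Lipschitz constant at most $(L-1)\dot a/a+K_Nt^{-2}$ there.

Enlarge the threshold on $-t$ so that the second term has integral at most $\log2$. Grönwall's inequality then gives two estimates for solutions in the ball. First, the distance between two solutions, divided by $a^{L-1}$, grows by a factor at most $2$. Second, since $\dot\theta^0=F(\theta^0)$ and $\int_{-\infty}^ta^L=a(t)^2/2$,
$$\frac{\|\theta-\theta^0\|}{a^{L-1}}(t)\le2\,\frac{\|\theta-\theta^0\|}{a^{L-1}}(t_1)+K_N\nu^La(t)^2 .$$
The second estimate keeps all the solutions considered inside the ball.

The two estimates show that the solutions started from $\theta^0(t_k)$, with $t_k\to-\infty$, form a Cauchy sequence. They also give uniqueness and both stated bounds. ∎

This construction converges uniformly in $g$ and in bounded $\Delta$. The limit lies in every closed invariant set containing $\theta^0$. For $\nu=1$ and $g\in\mathcal G_w$, it therefore equals $RI^{(r\to w)}\underline\theta_{V,\Delta}$, where $R$ is the hidden part of $g$ and $V$ consists of the first $r$ columns of $O$. It depends continuously on $(g,\Delta)$, uniformly on $(-\infty,T]$ and in $w$.

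For $\nu=1$, any approximation up to time $-K_N$ extends to any fixed time $T$ by Grönwall's inequality. We use this without further comment.

### A.3 The Delay Function

Let $L\ge3$, fix $r\le m$, and write $\rho=\rho_r$. In self-similar variables the homogeneous flow has vector field $f(x)=F(x)-x$, which vanishes on $\mathcal M_r$.

**Linearization.** Split each layer into its first $r$ coordinates and the rest, so that $G=I_r\oplus\tilde G$. The blocks of $k=DF(\rho)h$ are
$$k_\ell^{11}=\sum_{j\ne\ell}(h_j^{11})^T,\qquad k_\ell^{22}=0,$$
$$k_\ell^{21}=(h_{\ell+1}^{12})^T,\qquad k_{\ell+1}^{12}=(h_\ell^{21})^T\qquad(\ell<L),$$
$$k_L^{21}=\tilde G(h_1^{12})^T,\qquad k_1^{12}=(h_L^{21})^T\tilde G .$$
Thus $\Lambda=Df(\rho)$ is diagonalizable with finitely many eigenvalues:

- On the $11$ blocks they are $p$ (equal and symmetric), $-L$ (equal and antisymmetric), $-2$ (symmetric with zero sum) and $0$ (antisymmetric with zero sum).
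- On each pair $(h^{21}_\ell,h^{12}_{\ell+1})$ they are $0$ and $-2$.
- On the pair $(h_L^{21},h_1^{12})$ they are among $-1$ and $-1\pm s_j$, $j>r$.
- On the $22$ blocks the eigenvalue is $-1$.

The spectral projections are polynomials in $\Lambda$, hence bounded. We obtain $\mathcal B=Y_u\oplus\ker\Lambda\oplus Y_s$. Here $Y_u=\{\rho(B)\}$ has eigenvalue $p$, and $\|e^{\tau\Lambda}|_{Y_s}\|\le Ke^{-\mu\tau}$ for $\tau\geq0$. We identify $Y_u$ with the symmetric $r\times r$ matrices and set $Y=Y_u\oplus Y_s$.

**Removing the symmetries.** Let $\mathfrak g$ be the space of infinitesimal generators $\Omega=(\Omega_0,\dots,\Omega_L)$ of $\mathcal G$ with all $\Omega_\ell^{22}=0$ and $\Omega_0^{11}=\Omega_L^{11}=0$. The list above shows that $\Omega\mapsto\Omega\rho$ is an isomorphism from $\mathfrak g$ onto $\ker\Lambda$.

Hence $(\Omega,y)\mapsto e^\Omega(\rho+y)$ is a chart of $\mathcal B$ near $\rho$. Moreover,
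$$\mathcal A_y:\mathfrak g\times Y\to\mathcal B,\qquad(\Omega,h)\mapsto\Omega(\rho+y)+h$$
is invertible for small $y\in Y$. Define $(\Omega(y),\phi(y))=\mathcal A_y^{-1}f(\rho+y)$. Then
$$\Omega(y)=O(\|y\|^2),\qquad\phi(y)=\Lambda y+O(\|y\|^2).$$
For $w\ge r$, the splitting, the chart and $\mathcal A_y$ restrict to their analogues for $\mathcal B_w$ and $\mathcal G_w$.

**The unstable coordinate.** The field $\phi$ has a hyperbolic zero at $0$. By the stable manifold theorem in Banach spaces (Irwin, 1980), the points whose forward orbit stays near $0$ form a smooth graph $y_u=\Gamma(y_s)$, tangent to $Y_s$. In the coordinates $u=y_u-\Gamma(y_s)$ and $y_s$, the flow of $\phi$ reads
$$u'=(p+M(y_s))u+O(\|u\|^2),\qquad y_s'=\psi(y_s)+O(\|u\|),$$
with $M,\psi$ smooth and $M(0)=0$.

Along the orbit of $\psi$ starting at $y_s$, solve $U'=MU$ with $U(0)=I$, and let $Q(y_s)=U(\infty)$. This orbit and its first three derivatives in the starting point decay exponentially, uniformly on a small ball. So $Q$ is well defined, has bounded derivatives up to order three, and satisfies $Q(0)=I$.

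The product $QU$ is constant along the orbit, which gives $DQ[\psi]+QM=0$. Therefore $z(y)=Q(y_s)u$ satisfies
$$z(y)=y_u+O(\|y\|^2),\qquad Dz[\phi]=pz+O(\|z\|^2).\tag{5}$$

Extend $z$ to a neighborhood of $\rho$ by $z(e^\Omega(\rho+y))=z(y)$. Since $Dz(\rho)[\rho]=I_r$, the implicit function theorem gives a unique $b(x)$ near $1$ with $\operatorname{tr}z(x/b(x))=0$. The **delay function** is the traceless matrix
$$\Psi(x)=-b(x)^{-p}\,z\big(x/b(x)\big).$$
It vanishes identically when $r=1$.

**Lemma 4.** *Let $r=m$. For some $\delta>0$, the maps $b$ and $\Psi$ extend to the cone over the tube $\{\operatorname{dist}(x,\mathcal M_m)\le\delta\}$, with two bounded derivatives on the tube. Moreover:*

1. *$b$ is invariant and homogeneous of degree $1$, and $\Psi$ is equivariant and homogeneous of degree $-p$.*
2. *The derivative of $\Psi(x)+\frac1L[A_x]^\circ$ vanishes on $\mathcal M_m$.*
3. *Along the flow of $F$,*
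$$\Big|\frac{d}{dt}\Big(t+\frac{b^{-p}}p\Big)\Big|+\|\dot\Psi\|\le Kb^{2p}\|\Psi\|^2 .$$

*Proof.* (1) The stabilizer of $\rho$ acts isometrically and preserves $Y_u$, $Y_s$ and $\mathfrak g$. It commutes with $\phi$, hence with the constructions of $\Gamma$, $Q$ and $z$.

Suppose that $x=e^\Omega(\rho+y)$ and $gx$ are both near $\rho$. Then $ge^\Omega\rho$ is near $\rho$. By induction on the layer, each component of $ge^\Omega$ is close to $O$ on $\mathbb R^m$. Now $\Omega_\ell\mapsto e^{\Omega_\ell}|_{\mathbb R^m}$ is a chart of the isometries $\mathbb R^m\to\ell^2$ near the inclusion. So $ge^\Omega=e^{\Omega'}k$, with $\Omega'\in\mathfrak g$ small and $k\rho=\rho$.

It follows that $z(gx)=z(ky)=Oz(x)O^T$. Thus $z$ extends equivariantly to a tube. Uniqueness of $b$ gives the homogeneous extensions.

(2) At $\rho$ we have $D\Psi[h]=-[h_u]^\circ=-\frac1L[\sum_\ell h_\ell^{11}]^\circ$. The top block of $DA[h]$ is $\sum_\ell h^{11}_\ell$. Equivariance gives the claim on all of $\mathcal M_m$.

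(3) By homogeneity, assume $b(x)=1$. For $r=m$ the space $\mathfrak g$ generates only rotations, which leave $z$ unchanged. So (5) gives $Dz[f]=pz+O(\|z\|^2)$. Taking traces yields $Db[f]=O(\|z\|^2)$, and then $D\Psi[f]=-pz+O(\|z\|^2)$. Euler's identity gives $Db[x]=1$ and $D\Psi[x]=pz$. Add the two contributions, using $F=x+f$. ∎

### A.4 Convergence to an Escape Path

**Proposition 5.** *Let $L\ge3$ and $r\le \min(m,w)$. There are $\delta,\beta>0$, independent of $w$, such that the following holds for every $N\ge1$, $a_0\le c_N$ and $\nu\in(0,1]$. Let $\theta$ solve (3) in $\mathcal B_w$, with*
$$\theta(t_0)=a_0g_0x_0,\qquad g_0\in\mathcal G_w,\qquad d=\|x_0-\rho_r\|\le\delta .$$
*Set*
$$\Delta=a_0^{-p}\Psi(x_0),\qquad t_*=t_0+\tfrac1p\big(a_0b(x_0)\big)^{-p},$$
*and suppose $\|\Delta\|\le N$. Then there is $g\in\mathcal G_w$ with $\|g-g_0\|\le Kd+K_Na_0^\beta$ and*
$$\|\theta(t)-\theta^\nu_{g,\Delta}(t-t_*)\|\le K_Na_0^\beta\qquad(t_0\le t\le t_*-K_N).$$
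*If $r=m$ and $g_0$ is a rotation, then so is $g$.*

*Proof.* Shift time so that $t_*=0$. Then $\bar a:=a(t_0)=a_0b(x_0)$. Put $x=\theta/a$, and let primes denote derivatives in $\tau=\log a$. By (4), $x'=f(x)+O(a^L)$ while $\|x\|\le2$.

Initially $x=g_0e^{\Omega_0}(\rho+y_0)$, with $\|\Omega_0\|+\|y_0\|\le Kd$ and $z(y_0)=-\bar a^p\Delta$. Continue the decomposition $x=g(\rho+y)$ by solving
$$(g^{-1}g',y')=\mathcal A_y^{-1}(g^{-1}x').$$
This keeps $g$ in $\mathcal G_w$. For $r=m$ it changes only the hidden part of $g$.

Fix a small $\delta'>0$. While $\|y\|\le\delta'$, we have $\|y\|\le K(\|z\|+\|y_s\|)$ and
$$z'=pz+O(\|z\|^2+a^L),\qquad y_s'=\Lambda y_s+O(\|y\|^2+a^L),\qquad\|g'\|\le K(\|y\|^2+a^L).$$
Define $\beta\in(0,1)$ by $(1-\beta)\mu/2=\beta(p+1)$, and consider the range $\bar a\le a\le a_1:=\bar a^\beta$.

The variable $\zeta=a^{-p}z$ starts at $-\Delta$ and satisfies $\|\zeta'\|\le K(a^p\|\zeta\|^2+a^2)$. For small $a_0$ it therefore stays below $2N$ in norm, and
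$$\|z+a^p\Delta\|\le K_Na^{p+1}.$$
In the equation for $y_s$, the error is $O(\delta'\|y_s\|)+O_N(a^{p+1})$, because $2p\geq p+1$. For small $\delta'$, Duhamel's formula and Grönwall's inequality give
$$\|y_s\|\le Kd\,(\bar a/a)^{\mu/2}+K_Na^{p+1}.$$
Take $\delta$ small compared with $\delta'$, independently of $N$, and then take $a_0$ small. These bounds keep $\|y\|<\delta'$ up to $a=a_1$. Integrating $g'$ gives the stated bound for the value $g$ reached at that time.

At $a=a_1$, the choice of $\beta$ and (5) give $y=-a_1^p\rho(\Delta)+O_N(a_1^{p+1})$. On the other hand, $B_\Delta/a=I-a^p\Delta+O_N(a^{2p})$. Hence, at that time,
$$\|\theta-g\rho(B_\Delta)\|\le K_Na_1\cdot a_1^{L-1}.$$
Lemma 3 with $\eta=K_Na_1$ covers all later times up to $-K_N$. At earlier times both paths have norm $O(a_1)$. ∎

## B The Homogeneous Flow

Throughout this appendix, $L\ge3$.

### B.1 Fixed Width

**Lemma 6.** *For fixed $w$, almost surely $\varphi_t(Z)/\|\varphi_t(Z)\|$ converges to a point of $\mathcal G_w\rho_1$ as $t$ tends to the maximal time of existence.*

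*Proof.* We start with the classical recurrence argument. Since $F_\ell$ does not depend on $W_\ell$, the field $F$ is divergence-free, and $\varphi_t$ preserves volume. Let $S$ be the compact set of points whose forward orbit stays in a given closed ball. Then $\varphi_1(S)\subset S$ has the same volume as $S$, so $\int_SH\circ\varphi_1=\int_SH$. But $H\circ\varphi_1>H$ outside the null set $\{F=0\}$. So $S$ is null, and almost every orbit is unbounded.

In the time $d\tau=|\theta|^pdt$, the direction $\theta/|\theta|$ follows the ascent flow of $H$ on the Euclidean sphere. Since $d\log|\theta|/d\tau$ is bounded, $\tau\to\infty$ on an unbounded orbit. Orbits of an analytic gradient flow on a compact manifold converge (Łojasiewicz, 1984). The initial points attracted by critical points at which the Hessian has a positive eigenvalue form a null set (Bah et al., 2022, Theorem 28). So almost surely the direction converges to a point $x$ with
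$$F(x)=\omega x,\qquad\langle h,DF(x)h\rangle\le\omega|h|^2\quad\text{for all }h\perp x.\tag{6}$$

By (1) and unboundedness, $x$ is balanced. Its layers are therefore $J_\ell DJ_{\ell-1}^T$, where $D=\operatorname{diag}(d_1,\dots,d_k)$ is positive and each $J_\ell$ has orthonormal columns. Let $v_i$ and $u_i$ be the columns of $J_0$ and $J_L$. The first and last blocks of $F(x)=\omega x$ give
$$Gv_i=\omega d_i^{-p}u_i,\qquad G^Tu_i=\omega d_i^{-p}v_i .$$
In particular $\omega\le d_i^p$.

Suppose that $\omega<d_i^p$. Adding the first coordinates of the two equations gives $(u_i)_1+(v_i)_1=0$. Let $h_1=J_1e_ie_1^T$ and $h_L=e_1e_i^TJ_{L-1}^T$, with the other layers zero. Then $h\perp x$, $|h|^2=2$ and $\langle h,DF(x)h\rangle=2d_i^p$. This contradicts (6).

Hence $d_i^p=\omega$ and $u_i=v_i\in\mathbb R^m$ for all $i$. That is, $x=\omega^{1/p}g\rho_k$ for some $g\in\mathcal G_w$. If $k\ge2$, take $B\neq0$ symmetric and traceless. Then $g\rho(B)\perp x$ is an eigenvector of $DF(x)$ with eigenvalue $(L-1)\omega$, which again contradicts (6). So $k=1$. ∎

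### B.2 Infinite Width

Let $\mathcal F$ be the real Hilbert space with an orthonormal basis indexed by finite strings in the letters $\ell,\ell'$, for $1<\ell<L$. Let $\varnothing$ be the empty string. Let $S_\ell$ and $S_{\ell'}$ prepend the corresponding letter, and put $c_\ell=S_\ell+S_{\ell'}^T$.

We use the asymptotic freeness of Gaussian matrices (Voiculescu, 1991; see Redelmeier, 2014, for real entries). For every product $\pi$ of the middle matrices $Z_2,\dots,Z_{L-1}$ and their transposes,
$$w^{-1}\operatorname{tr}\pi(Z)\to\langle\varnothing,\pi(c)\varnothing\rangle\quad\text{in probability.}\tag{7}$$
We also use the standard fact that $\|Z\|\le3$ with probability tending to one.

The **scalar network** $\Theta(t)$ has $n_0=n_L=1$, $G=1$ and hidden spaces $\mathcal F\oplus\mathcal F$. It follows the flow of $F$ from
$$W_1=(\varnothing,0),\qquad W_L^T=(0,\varnothing),\qquad W_\ell=c_\ell\oplus c_\ell\quad(1<\ell<L).$$
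Let $T_L$ be its maximal time of existence, $\mathsf A(t)$ its output, and $q(t)=|W_1(t)|^2$.

**Lemma 7.** *We have $T_L<\infty$. With $\alpha(t)=(p(T_L-t))^{-1/p}$,*
$$q=\alpha^2+O(1),\qquad\mathsf A=\alpha^L\big(1+O(\alpha^{-2})\big),\qquad\dot{\mathsf A}=L\alpha^{2L-2}\big(1+O(\alpha^{-2})\big).$$

*Proof.* Both $q$ and $|W_L|^2$ start at $1$ and have derivative $2\mathsf A$. Also
$$\dot{\mathsf A}=\sum_\ell|W_L\cdots W_{\ell+1}|^2\,|W_{\ell-1}\cdots W_1|^2\ge0,\qquad\mathsf A(0)=0,\qquad\dot{\mathsf A}(0)=L.$$
By (1), $\|W_\ell\|^2=q+O(1)$. So $q$ increases to infinity as $t\uparrow T_L$, whether $T_L$ is finite or not.

Repeated substitution of (1) gives $|W_\ell\cdots W_1|^2=q^\ell+O(q^{\ell-1})$, and likewise from the output side. Hence
$$\frac{d\mathsf A^2}{dq}=\dot{\mathsf A}=Lq^{L-1}+O(q^{L-2}),\qquad\mathsf A=q^{L/2}\big(1+O(1/q)\big).$$
It follows that $\frac d{dt}q^{-p/2}=-p+O(1/q)$. So $T_L<\infty$, and integrating from $t$ to $T_L$ gives $q=\alpha^2(1+O(1/q))$. ∎

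**Lemma 8.** *There are $K,c>0$ such that, for every fixed $T<T_L$, the following holds with probability tending to one as $w\to\infty$. For all $t\le T$, the point $\varphi_t(Z)$ exists and*
$$\|\varphi_t(Z)\|^2\le\alpha(t)^2+K,\qquad\min_R\big\|\varphi_t(Z)/\alpha(t)-R\rho_m\big\|\le K\alpha(t)^{-c},\tag{8}$$
*where $R$ ranges over width-$w$ rotations.*

*Proof.* Call *observable* any composable product of the layers, of $G$, and of their transposes, that starts and ends in the input or output space. At $Z$, an observable is a product of $G$, $G^T$ and *primitive factors* $\xi^T\pi(Z)\xi'$, with $\xi,\xi'\in\{Z_1,Z_L^T\}$.

Given the middle matrices, a primitive factor has mean $w^{-1}\operatorname{tr}\pi(Z)\,I$ if $\xi=\xi'$, and mean $0$ otherwise. Its fluctuations are $O_{\mathbb P}(w^{-1/2})$. By (7), the observables of $Z$ converge to those of $\Theta^G(0)$, where
$$\Theta^G(t)=\bigoplus_j\Theta(s_jt).$$
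If $n_0\ne n_L$, each unmatched coordinate contributes a constant copy of $\Theta(0)$ with one end removed. The network $\Theta^G$ follows the flow of $F$ on $[0,T_L)$.

Run the Euler scheme with $n$ steps on $[0,T]$ from both $Z$ and $\Theta^G(0)$. Observables at its nodes are linear combinations of initial observables, so they converge in probability. This includes $|F|^2$, which is a sum of traces of observables. For large $n$, the polygon from $Z$ therefore lies, with probability tending to one, in a ball whose radius is independent of $n$ and $w$. Grönwall's inequality shows that $\varphi_t(Z)$ exists and stays within $K_T/n$ of the polygon. So its observables converge to those of $\Theta^G(t)$, uniformly on $[0,T]$.

The observable $W_1^TW_1$, together with (1) and Lemma 7, gives the first bound in (8).

For the second bound, note that the summands with $s_j<1$ stay bounded up to $T_L$. The layers of $x=\varphi_t(Z)/\alpha$ thus satisfy, up to errors $O(\alpha^{-2})$,
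$$W_1^TW_1=I_m\oplus0,\qquad W_{\ell+1}^TW_{\ell+1}=W_\ell W_\ell^T,\qquad A_x=I_m\oplus0 .$$
If $J$ is an isometry on $\mathbb R^m$ and $\|W^TW-JJ^T\|\le\eta\le\frac12$, then $W=J'J^T+O(\sqrt\eta)$, where $J'$ is the polar factor of $WJ$. Applying this layer by layer gives $W_\ell=J_\ell J_{\ell-1}^T+O(\alpha^{-c})$, with $J_0$ the inclusion. The estimate on $A_x$ puts $J_L$ within $O(\alpha^{-c})$ of the inclusion. Extending $J_1,\dots,J_{L-1}$ to orthogonal matrices gives $R$. For bounded $\alpha$, the claim holds after enlarging $K$. ∎

Let $S_w(T)$ be the set of initial points for which (8) holds on $[0,T]$. It is $\mathcal G_w$-invariant. On a neighborhood of $S_w(T)$ of radius $c_T$, the flow up to time $T$ and its derivative are bounded uniformly in $w$. On $S_w(T)$ itself, (4) gives
$$\|D\varphi_t\|\le\exp\Big((L-1)\int_0^t(\alpha^2+K)^{p/2}\Big)\le K\alpha(t)^{L-1}.\tag{9}$$
Here $K$ is independent of $T$, because $\alpha^pdt=d\log\alpha$ and $\int_0^{T_L}\alpha^{p-2}dt<\infty$.

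### B.3 Fluctuations

**Lemma 9.** *Let $S_w\subset\mathcal B_w$ be invariant sets with $\mathbb P(Z\in S_w)\to1$. Let $\Phi_w$ be equivariant $C^1$ maps into the traceless symmetric matrices. Suppose that $\Phi_w$ and $D\Phi_w$ are bounded, uniformly in $w$, on a neighborhood of $S_w$ of fixed radius. If $\|D\Phi_w\|\le\eta$ on $S_w$, then for all $u>0$,*
$$\limsup_{w\to\infty}\mathbb P\big(\sqrt w\,|\Phi_w(Z)|>u\big)\le K\eta^2/u^2 .$$

*Proof.* Let $\chi=(1-\operatorname{dist}(\cdot,S_w)/c')_+$, where $c'$ is half the radius. The map $\chi\Phi_w$, extended by zero, is equivariant and uniformly Lipschitz. Its mean is traceless and commutes with $O(m)$, so it is zero.

We have $D\chi=0$ almost everywhere on $S_w$, and $\|h\|\le|h|$. The Gaussian Poincaré inequality $\operatorname{Var}\Phi(Z)\le w^{-1}\mathbb E|\nabla\Phi(Z)|^2$, applied to each entry, therefore gives $w\,\mathbb E|\chi\Phi_w|^2\le K\eta^2+o(1)$. Chebyshev's inequality concludes. ∎

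Let $\nabla\mathsf A(t)$ be the gradient of the scalar network's output at time $t$ with respect to its two initial end layers.

**Lemma 10.** *For fixed $t<T_L$, we have $\sqrt w\,[A_{\varphi_t(Z)}]^\circ\Rightarrow\frac12|\nabla\mathsf A(t)|\,\Xi$.*

*Proof.* Near $S_w(t)$, the Euler scheme with $n$ steps approximates $\varphi_t$ and $D\varphi_t$ within $K_t/n$. The same holds for the scalar network. By Lemma 9, applied to the difference of the outputs, it suffices to prove the statement for the Euler scheme.

Its output is a fixed noncommutative polynomial in $G$, $G^T$ and primitive factors $M_i$. Expand it to first order around their conditional means. The remainder is $O_{\mathbb P}(1/w)$. The conditional means and $G$ are block diagonal, with scalar top blocks. So the zeroth-order term does not contribute to $[\,\cdot\,]^\circ$, and
$$[A]^\circ=\sum_ik_i[M_i]^\circ+o_{\mathbb P}(w^{-1/2}).$$
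By (7), we may take $k_i$ to be the partial derivatives of the same polynomial for the scalar network, evaluated at $\Theta(0)$.

Stack the first $m$ columns of $Z_1$ and $Z_L^T$ into $\xi\in\mathbb R^{2w\times m}$. The sum above equals $[\xi^TP\xi]^\circ$, where $P$ is a symmetric $2\times2$ block matrix of fixed polynomials in the middle matrices.

Let $P_\infty$ and $\xi_\infty$ be the corresponding objects in $\Theta(0)$. By the chain rule, the gradient of the scalar output is $2P_\infty\xi_\infty$. The two end layers of $\Theta(0)$ lie in different copies of $\mathcal F$, so (7) gives $w^{-1}\operatorname{tr}P^2\to|P_\infty\xi_\infty|^2$.

Condition on $P$ and diagonalize it. Its eigenvalues $P_j$ are bounded with probability tending to one, and
$$\sqrt w\,[\xi^TP\xi]^\circ=w^{-1/2}\sum_{j=1}^{2w}P_j\,[X_jX_j^T]^\circ$$
with $X_j$ i.i.d. $\mathcal N(0,I_m)$. Each $[X_jX_j^T]^\circ$ is centered and has the covariance of $\Xi$. Lindeberg's theorem gives the limit $|P_\infty\xi_\infty|\,\Xi$. ∎

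Let $\delta$ be small enough for both Lemma 4 and Proposition 5. Fix $t_0<T_L$ with $K\alpha(t_0)^{-c}\le\delta/2$ in (8). For $t_0\le t<T_L$, define on $S_w(t)$, with $r=m$,
$$\Psi_t=\Psi(\varphi_t(Z)),\qquad\mathcal T_t=t+\tfrac1p\,b(\varphi_t(Z))^{-p}.$$

**Proposition 11.** *The limit*
$$\kappa_L=\lim_{t\uparrow T_L}\frac{|\nabla\mathsf A(t)|}{2\dot{\mathsf A}(t)}$$
*exists and lies in $(0,\infty)$. As $w\to\infty$, we have $\mathcal T_{t_0}\to T_L$ in probability and $\sqrt w\,\Psi_{t_0}\Rightarrow\kappa_L\Xi$.*

*Proof.* **(1) Escape time.** By Lemma 9, $\sqrt w\,\Psi_{t_0}$ is tight. For fixed $t$, Lemma 4(3) then gives
$$\|\Psi_t-\Psi_{t_0}\|+|\mathcal T_t-\mathcal T_{t_0}|=O_{\mathbb P}(1/w).\tag{10}$$
Put $x_t=\varphi_t(Z)/\alpha(t)$. Then $\mathcal T_t=t+(T_L-t)\,b(x_t)^{-p}$, which is within $K(T_L-t)$ of $T_L$. Letting $t\uparrow T_L$ proves that $\mathcal T_{t_0}\to T_L$.

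**(2) Limit law.** Let $m\ge2$. Since $\kappa_L$ involves only the scalar network, this case also suffices for its existence. Write $\tilde\Psi(x)=\Psi(x)+\frac1L[A_x]^\circ$. By homogeneity,
$$\Psi_t=-\frac{[A_{\varphi_t(Z)}]^\circ}{L\alpha^{2L-2}}+\alpha^{-p}\,\tilde\Psi(x_t).$$
On $S_w(t)$, Lemma 4(2), (8) and (9) bound the derivative in $Z$ of the last term by
$$\alpha^{-p}\cdot K\alpha^{-c}\cdot K\alpha^{L-2}=K\alpha^{-c}.$$
Lemmas 9 and 10 and (10) now show that $\sqrt w\,\Psi_{t_0}$ is a sum of two terms. The first converges in law to $k(t)\,\Xi$, where
$$k(t)=\frac{|\nabla\mathsf A(t)|}{2L\alpha(t)^{2L-2}} .$$
The second exceeds $u$ in norm with probability at most $K\alpha(t)^{-2c}/u^2+o(1)$.

Consequently, as $t\uparrow T_L$, the law of $k(t)\,\Xi$ converges to each subsequential limit law of $\sqrt w\,\Psi_{t_0}$. Such limits exist by tightness. So $k(t)$ has a finite limit, which is $\kappa_L$ by Lemma 7, and $\sqrt w\,\Psi_{t_0}\Rightarrow\kappa_L\Xi$.

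**(3) Positivity.** Let $\mathsf A(t,h)$ be the output of the scalar network when both initial end layers are multiplied by $h$. For $h=0$ the network is stationary. So for some $h_0\in(0,1)$ it exists up to time $2T_L$, with $\mathsf A(2T_L,h_0)\le1$.

All entries of $\Theta(0)$ in the basis of strings are nonnegative. The output of each Euler scheme is therefore a polynomial in $(t,h)$ with nonnegative coefficients. Apply Hölder's inequality to it and pass to the limit. For small $\vartheta>0$,
$$\mathsf A\big(t^{1-\vartheta}(2T_L)^\vartheta,\;h_0^\vartheta\big)\le\mathsf A(t,1)^{1-\vartheta}\,\mathsf A(2T_L,h_0)^\vartheta .$$
Once $\mathsf A(t,1)\ge1$, the right side is at most $\mathsf A(t,1)$. Differentiating at $\vartheta=0$ gives
$$t\log2\cdot\dot{\mathsf A}(t)\le|\log h_0|\;\partial_h\mathsf A(t,1)\le\sqrt2\,|\log h_0|\,|\nabla\mathsf A(t)| .$$
Hence $\kappa_L>0$. ∎

## C Proofs of the Main Results

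### C.1 Proof of Theorem 1

For $L\ge3$, the path $\epsilon^{-1}\theta(\epsilon^{-p}t)$ solves (3) with $\nu=\epsilon$. On any fixed interval $[0,t_0]$ on which $\varphi_t(Z)$ is bounded, (4) gives
$$\theta(\epsilon^{-p}t)=\epsilon\big(\varphi_t(Z)+O(\epsilon^L)\big).\tag{11}$$
During this initial phase, both paths in (2) tend to zero. Note also that $\underline\theta_{-v,0}$ is a rotation of $\underline\theta_{v,0}$, so we may choose the sign of $v$ at random.

**Parts 1(a) and 1(b).** Take $t_0$ as in Appendix B.3. By (8) and (11), with probability tending to one, $\theta(\epsilon^{-p}t_0)$ has the form required in Proposition 5. Here $r=m$, $a_0=\epsilon\alpha(t_0)$, and $g_0$ is a rotation. By Lemma 4,
$$\Delta=\lambda\sqrt w\,\Psi_{t_0}+O(\epsilon^2),\qquad\epsilon^pt_*=\mathcal T_{t_0}+O(\epsilon^L).\tag{12}$$
Proposition 11 gives $\epsilon^pt_*\to T_L$. If $m=1$, then $\Delta=0$. If $\lambda\to\lambda_0\in[0,\infty)$, then $\Delta\Rightarrow\lambda_0\kappa_L\Xi$.

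In each case $\Delta$ is tight. Apply Proposition 5 with $\nu=1$ on the event $\|\Delta\|\le N$, and let $N\to\infty$. In part (a), continuity of the path allows us to replace $\Delta$ by $0$.

**Part 1(c).** Let $\nu=\lambda^{-1/p}\to0$ and $\tilde\theta(t)=\nu^{-1}\theta(\nu^{-p}t)$. The point considered above now has scale $\alpha(t_0)w^{-1/(2p)}\to0$. Its delay matrix is $\tilde\Delta=\Delta/\lambda$, which converges in law to $\kappa_L\Xi$ by (12).

Let $\Delta_1\le\Delta_2$ be the two smallest eigenvalues of $\tilde\Delta$, and let $v$ be a unit eigenvector for $\Delta_1$. We have $\kappa_L>0$, and $\Xi$ is orthogonally invariant with almost surely simple spectrum. So $v$ is asymptotically uniform, and the event
$$\|\tilde\Delta\|\le N,\qquad\Delta_2-\Delta_1\ge1/N$$
has limiting probability close to one for large $N$. We work on this event and fix a small $\eta>0$.

Proposition 5 and Lemma 3, with $\nu\to0$, give a rotation $R$ such that
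$$\tilde\theta(t_*/\lambda+t)-R\rho(B_{\tilde\Delta}(t))\to0$$
uniformly up to $t=-K_N$. Grönwall's inequality extends this up to $t=\Delta_1-\eta$. At that time,
$$B_{\tilde\Delta}=(p\eta)^{-1/p}(vv^T+B'),\qquad\|B'\|\le(N\eta)^{1/p}.$$

Write $R\rho(vv^T)=g_0\rho_1$, where the $O(m)$ component of $g_0$ has first column $v$. At the corresponding time, the original network equals $a_0g_0x_0$, with
$$a_0=\nu(p\eta)^{-1/p}\to0,\qquad\|x_0-\rho_1\|\le(N\eta)^{1/p}+o(1).$$
Up to then, its norm tends to zero uniformly.

Apply Proposition 5 a second time, to the original flow and with $r=1$. The flow is within $o(1)$ of a time shift of $\theta^1_{g,0}$, where $\|g-g_0\|\le K(N\eta)^{1/p}+o(1)$. The new escape time differs from $t_*$ by $O(N\lambda)$, and $\epsilon^p\lambda=w^{-1/2}\to0$. Finally let $N\to\infty$ and $N\eta\to0$ sufficiently slowly, and use continuity in $g$.

**Part 2.** Fix $Z$ for which Lemma 6 holds, with limit $g_0\rho_1$. For small $d>0$, choose $t_0$ at which the normalized homogeneous flow is within $d/2$ of this limit. By (11), for small $\epsilon$ Proposition 5 applies with $r=1$ and $a_0=\epsilon\|\varphi_{t_0}(Z)\|$. It yields the path $\theta^1_{g,0}$, with $\|g-g_0\|\le Kd+o(1)$.

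Letting $d\to0$ slowly with $\epsilon$ gives (2) for the path $\theta^1_{g_0,0}$, which does not depend on $\epsilon$. Its direction $v$ is uniform, because $\mathcal G_w$ commutes with $\varphi_t$ and preserves the law of $Z$.

**Part 3.** Now $F$ is linear. On the event $\|Z\|\le N$, Duhamel's formula and (4) give
$$\theta(t)=\epsilon\varphi_t(Z)+O_N\big((\epsilon e^t)^3\big)$$
while $\epsilon e^t\le c_N$. The $j$-th column of the first layer of $\varphi_t(Z)$ is
$$\cosh(s_jt)\,Z_1e_j+\sinh(s_jt)\,Z_2^Te_j .$$
The symmetric formula holds for the second layer, and unmatched coordinates are constant.

Let $X\in\mathbb R^{w\times m}$ have columns $(Z_1e_j+Z_2^Te_j)/\sqrt2$. Its entries are i.i.d. $\mathcal N(0,1/w)$. Write $X=Je^{-\Delta}V^T$, where $J$ and $V$ have $r=\min(m,w)$ orthonormal columns. Then $wVe^{-2\Delta}V^T=wX^TX$ is Wishart. If $w\to\infty$, take $V=I_m$, so that $\Delta\to0$ in probability.

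Let $g\in\mathcal G_w$ extend $J$ and $V$. Since $\mu>0$,
$$\theta(t_*/2)=g\rho\big(B_\Delta(-t_*/2)\big)+o(e^{-t_*/2}).$$
Lemma 3 gives (2) from time $t_*/2$ onwards. Before that time both paths tend to zero. At fixed width, this argument applies to almost every $Z$. ∎

### C.2 Proof of Corollary 2

Here $G=I_n$ and $m=n$. We first find the endpoints of the two limiting paths.

The networks $\rho(yI_n)$, $y\geq0$, form a closed invariant set, on which $\dot y=y^{L-1}(1-y^L)$. So the output of $\underline\theta_{I_n,0}$ tends to $I_n$.

The width-one networks $(y^T,|y|,\dots,|y|,y)$, $y\in\mathbb R^n$, also form a closed invariant set, which contains $\underline\theta_{v,0}$. On it,
$$A=|y|^pyy^T,\qquad\dot y_i=|y|^p(1-A_{ii})\,y_i .$$
For uniform $v$, almost surely all $v_i\ne0$. Then $y_i$ keeps the sign of $v_i$, and
$$\frac d{dt}\log\frac{y_i^2}{y_j^2}=-2|y|^{2p}(y_i^2-y_j^2),$$
so the ratios $y_i^2/y_j^2$ stay bounded. The loss decreases and is below $C(0)$, so for $t\ge0$ the norm $|y|$ is bounded above and away from zero. Every limit point is thus a critical point with all $y_i\ne0$, and hence with all $A_{ii}=1$. Therefore $A\to\varsigma\varsigma^T$, where $\varsigma=\operatorname{sign}(v)$.

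It remains to exchange the limits $t\to\infty$ and $w\to\infty$. Let $D=\operatorname{diag}(1-A_{ii})$. Then $(\nabla_{W_L}\mathcal L)W_L^T=-DA^T$. If $\mathcal L\le1/8$, then all $A_{ii}\ge1/2$, so
$$|\nabla\mathcal L|\ge\frac{\sqrt{2\mathcal L}}{2\|\theta\|}.$$
While $\|\theta\|\le K$, this gives $\frac d{dt}\sqrt{\mathcal L}\le-c\,|\dot\theta|$. From any point of bounded norm and small enough loss, the rest of the trajectory therefore has length $O(\sqrt{\mathcal L})$, uniformly in $w$.

Apply this at time $t_*+T$, using Theorem 1(1a) or 1(1c). Letting $w\to\infty$ and then $T\to\infty$ proves both claims. ∎
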